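# Minimal-Order Attitude Tracking with Exponential Settling Using Vector and Biased Gyro Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note determines how many states a smooth time-invariant attitude controller needs when the six inertia entries and the three gyro-bias components are unknown within known bounds. The controller must keep its state bounded, track every reference within given rate and acceleration bounds, and settle exponentially whenever the reference comes to rest. The answer is seven, two fewer than the number of unknowns. First, every controller of lower order is shown to fail, for generic parameters and almost every initial state, even if the settling error is only required to be integrable. Then, an explicit controller of order seven is designed. It is smooth away from half-turn attitude errors and succeeds from every initial state outside that set. The exact order under partial knowledge of the parameters is also obtained. Lastly, if the settling requirement is dropped, a memoryless law suffices for a known inertia and a bias of known bound, and eight states suffice when no bound on the inertia, the bias or the bounded reference is known.

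**Index Terms**—Adaptive control, attitude tracking, controller order, gyro bias, vector measurements.

## I. Introduction

When the attitude and the angular velocity are measured exactly, adaptive attitude tracking is classical and can be achieved with six controller states, one per inertia entry [1], [2]. Low-cost sensors provide instead vector measurements and a biased gyro rate. If the inertia is known, a bias observer can be combined with a tracking law [3]. If it is unknown, products of the bias and the inertia enter the error dynamics, and the designs in [4], [5] resort to over-parameterization. Espíndola and Tang [6] proposed a controller that estimates only the six inertia entries and the three bias components. Including the filters for its $n\ge2$ vector measurements, it has order $9+3n\ge15$. The customary benchmark in such work is one state per unknown parameter [7], which here means nine. It appears that neither a smooth design below this benchmark nor a lower bound for this problem has been published.

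This note finds the exact order within the class of $C^2$ time-invariant controllers. Section II specifies the task, which is asymptotic tracking under known bounds together with a settling requirement for references that come to rest. With $d_\theta\le6$ unknown inertia parameters and $d_b\le3$ unknown bias components, the minimal order is
$$N^*=d_\theta+\lfloor d_b/3\rfloor . \tag{1}$$
Thus each inertia parameter costs one state, two bias components cost nothing, and the third costs one state. Section III proves necessity, for generic parameters and almost all initial states, without assuming an estimator structure or Lyapunov stability. Section IV proves sufficiency for all initial attitude errors other than half turns. On the same set, it gives two further controllers that track without a settling guarantee: one of order zero for a known inertia, and one of order eight that uses no prior bounds. Section V concludes, and Appendix A proves the kinematic identities.

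Several ingredients are borrowed. The bound $N\ge d_\theta$ is an internal model statement in the spirit of [8], [9], and its proof adapts the locking-sequence argument of inductive inference [10]. That one damper can damp several coupled modes is classical [11], as is the use of cross terms to make a degenerate dissipation strict [12]. The designs use desired-trajectory regressors [13], update laws realized through integration by parts [14], [15], Rodrigues-parameter potentials [16] and a monotone gain search [17]. Two steps are specific to this note. The first is a volume argument showing that states which store the inertia cannot also provide linear damping at rest. The second is an adaptive design on $SO(3)$ in which only one bias component is estimated.

## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $I$ is the $3\times3$ identity, and $S(u)v=u\times v$. A rotation with trace $-1$ is called a *half turn*. A set is *meager* if it is a countable union of nowhere dense sets. A property holds for *generic* parameters if it holds outside a meager set, hence on a dense set by Baire's theorem. On $SO(3)\times\mathbb R^m$, "vol" is the product of the Haar and Lebesgue measures.

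### B. Rotational Kinematics and Dynamics

The attitude $R\in SO(3)$ and the body angular velocity $\omega$ obey
$$\dot R=RS(\omega),\qquad M\dot\omega=S(M\omega)\omega+\tau, \tag{2}$$
where $\tau$ is the torque and $M=M^T>0$ is the constant inertia matrix. Its six independent entries form $\theta\in\mathbb R^6$. The matrix $F(u)\in\mathbb R^{3\times6}$ defined by $F(u)\theta=Mu$ satisfies $\|F(u)\|\le\sqrt2\|u\|$.

A reference obeys $\dot R_d=R_dS(\omega_d)$ with $\omega_d\in C^1$. The attitude error is $E:=R_d^TR$.

### C. Measurements

The available signals are
$$v_i=R^Tr_i,\quad i=1,\dots,n,\qquad \omega_g=\omega+b,$$
where the inertial unit vectors $r_i$ are known and the bias $b$ is constant. The following assumptions are used.

- **A1:** The vectors $r_1$ and $r_2$ are noncollinear.
- **A2:** The pair $(\theta,b)$ lies in a nonempty relatively open subset $\mathcal P$ of $\mathcal A_\theta\times\mathcal A_b$, where $\mathcal A_\theta\subset\mathbb R^6$ and $\mathcal A_b\subset\mathbb R^3$ are known affine subspaces of dimensions $d_\theta$ and $d_b$. On $\mathcal P$, $\underline mI\le M\le\overline mI$ and $\|b\|\le\bar b$, with known positive constants.
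- **A3:** The reference satisfies $\|\omega_d\|\le\bar w$ and $\|\dot\omega_d\|\le\bar a$, with known positive constants.

The fully unknown case is $d_\theta=6$, $d_b=3$.

Under A1, take $r_3$ and $v_3$ to be the normalized products $r_1\times r_2$ and $v_1\times v_2$, and let $r_1^*,r_2^*,r_3^*$ be the basis dual to $r_1,r_2,r_3$. Then $R=\sum_{i=1}^3r_i^*v_i^T$. Hence every smooth function of $R$ is a smooth function of the current vector measurements, and conversely.

### D. Controllers and Control Objective

**Definition 2.1 (Controller of order $N$):** A controller of order $N$ is a system
$$\dot\xi=f(\xi,R,\omega_g,R_d,\omega_d,\dot\omega_d),\qquad \tau=g(\xi,R,\omega_g,R_d,\omega_d,\dot\omega_d), \tag{3}$$
with $\xi\in\mathbb R^N$. The maps $f,g$ are $C^2$ on an open set containing all argument values for which $E$ is not a half turn.

**Definition 2.2 (Tracking and settling):** Fix a controller and $(\theta,b)$, and consider all references satisfying A3 with $R_d(0)=I$. An initial state $x(0)=(R(0),\omega(0),\xi(0))$ is

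1. *tracking* if, for every such reference, the solution exists on $[0,\infty)$, $\xi$ is bounded, $E\to I$ and $\omega-\omega_d\to0$;
2. *settling* if it is tracking and $\int_0^\infty\|E-I\|\,dt<\infty$ whenever $\omega_d$ vanishes from some time on.

The integrability in item 2 is weaker than exponential convergence. The designs of Section IV do not use the normalization $R_d(0)=I$.

## III. Lower Bound on the Controller Order

Only one maneuver, repeated with pauses, is needed. Let $R_*:[0,1]\to SO(3)$ be a smooth motion, equal to $I$ near both endpoints, that turns the body forth and back about each of the three body axes in succession. Take its amplitude so small that its angular velocity $\omega_*$ satisfies A3. The torque that produces it is $Y_*\theta$, where
$$Y_*:=F(\dot\omega_*)+S(\omega_*)F(\omega_*).$$
While $\omega_*=\dot\phi\,u$ for a fixed axis $u$, this torque is the sum of the orthogonal vectors $\ddot\phi\,Mu$ and $\dot\phi^2\,u\times Mu$. Thus, for any symmetric $M$, the identity $Y_*\theta\equiv0$ forces $M=0$. Consequently $W_*:=\int_0^1Y_*^TY_*\,dt>0$.

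A *test reference* equals $R_*(t-t_i)$ on nonoverlapping intervals $[t_i,t_i+1]$ with rational $t_i\ge0$, and equals $I$ elsewhere. A *history* of length $T$ is the restriction of a test reference to $[0,T]$, where $T$ is rational and not interior to a maneuver. A *continuation* of a history is a test reference that extends it. There are countably many histories.

For $(\xi,b)\in\mathbb R^N\times\mathcal A_b$, run the controller alone from $\xi$, with the signals it would receive under perfect tracking: $R=R_d=R_*$, $\omega_d=\omega_*$ and $\omega_g=\omega_*+b$. Let $\mathcal O$ be the open set of pairs $(\xi,b)$ for which this solution exists on $[0,1]$, and let $\tau_*(t;\xi,b)$ be its output. With $\pi$ the orthogonal projection onto $\mathcal A_\theta$, define the $C^1$ map
$$\Psi:\mathcal O\to\mathcal A_\theta\times\mathcal A_b,\qquad \Psi(\xi,b):=\Big(\pi\Big(W_*^{-1}\!\int_0^1Y_*^T\tau_*\,dt\Big),\ b\Big). \tag{4}$$
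This map does not depend on the plant. It reads out the inertia that a controller state represents.

**Lemma 3.1 (The inertia is stored during rest):** Let $x(0)$ be tracking for $(\theta,b)\in\mathcal P$. Then there exist histories $\mathcal H_j$ of lengths $T_j$ and a nonempty compact set $\mathcal K\subset\mathbb R^N$ with $\mathcal K\times\{b\}\subset\Psi^{-1}(\theta,b)$, such that the solutions $x_j$ generated by $\mathcal H_j$ followed by rest satisfy
$$\sup_{t\ge T_j}\operatorname{dist}\big(x_j(t),\{I\}\times\{0\}\times\mathcal K\big)\to0\quad\text{as }j\to\infty. \tag{5}$$

*Proof:* There exist a history $\mathcal H_0$, of length $T_0$, and a constant $L_0$ such that every continuation of $\mathcal H_0$ gives $\|\xi(t)\|\le L_0$ for $t\ge T_0$. Otherwise, every history could be prolonged, by at least one time unit, so that $\|\xi\|$ exceeds any prescribed level. Doing so for the levels $1,2,\dots$ would produce a single test reference with $\xi$ unbounded.

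Likewise, for each $j\ge1$ there is a history $\mathcal H_j$ extending $\mathcal H_0$, all of whose continuations give
$$\|E(t)-I\|+\|\omega(t)-\omega_d(t)\|\le1/j,\qquad t\ge T_j. \tag{6}$$
Otherwise, successive prolongations would produce a test reference for which the error exceeds $1/j$ at arbitrarily late times.

Let $\xi_j$ be the controller component of $x_j$, and set
$$\mathcal K:=\bigcap_{m\ge1}\overline{\bigcup_{j\ge m}\xi_j([T_j,\infty))}.$$
This is a decreasing intersection of nonempty compact sets, so (5) follows from (6).

Any $\xi^*\in\mathcal K$ is a limit of points $\xi_{j_m}(t_m)$ with $j_m\to\infty$ and rational $t_m\ge T_{j_m}$. Resting until $t_m$ and then starting a maneuver is a continuation of $\mathcal H_{j_m}$. Hence $\|\xi\|\le L_0$ and (6) hold during that maneuver, and the arguments of $f,g$ stay in a fixed compact subset of their domain. By the Arzelà–Ascoli theorem, a subsequence of these solutions, shifted to $[0,1]$, converges uniformly to a closed-loop solution with $R=R_*$, $\omega=\omega_*$ and $\xi(0)=\xi^*$. Therefore $(\xi^*,b)\in\mathcal O$ and $\tau_*=Y_*\theta$, which gives $\Psi(\xi^*,b)=(\theta,b)$. $\square$

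**Theorem 3.2 (Lower bound):** Under A1–A3, every controller of order $N$ has the following properties for generic $(\theta,b)\in\mathcal P$.

(i) If $N<d_\theta$, no initial state is tracking.

(ii) If $N=d_\theta$ and $d_b=3$, the settling initial states form a null subset of $SO(3)\times\mathbb R^3\times\mathbb R^N$.

*Proof:* If $N<d_\theta$, then $\Psi$ is a $C^1$ map into a space of higher dimension. Its image is a countable union of compact null sets and is therefore meager. Item (i) follows from Lemma 3.1.

To prove item (ii), let $X$ be the autonomous closed-loop vector field for the reference at rest at $I$, and define the closed set
$$\mathcal Z:=\{(\xi,b)\in\mathbb R^N\times\mathbb R^3:\ f=0\text{ and }g=0\text{ at }(\xi,I,b,I,0,0)\}.$$

*Step 1: The exceptional parameters.* Here $\Psi$ acts between spaces of equal dimension. Let $\mathcal C$ be its critical set. By Sard's theorem, $\Psi(\mathcal C)$ is a countable union of compact null sets. The boundary $\partial\mathcal Z$ is closed and nowhere dense. Moreover, $\mathcal O\setminus\mathcal C$ is covered by countably many compact balls, near each of which $\Psi$ is a diffeomorphism. Hence
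$$\mathcal E:=\Psi(\mathcal C)\cup\Psi(\partial\mathcal Z\cap\mathcal O)$$
is meager. Fix $(\theta,b)\in\mathcal P\setminus\mathcal E$ and a settling initial state, and apply Lemma 3.1.

*Step 2: The stored state is interior to $\mathcal Z$.* The compact set $\mathcal K\times\{b\}$ consists of regular points of one fiber of $\Psi$, so it is finite. Each set $x_j([T_j,\infty))$ is connected. By (5), along a subsequence, $x_j(T_j+\cdot)$ converges uniformly on $[0,\infty)$ to a single point $x^*=(I,0,\xi^*)$ with $\xi^*\in\mathcal K$. A uniform limit of solutions is a solution, so $X(x^*)=0$. This means that $(\xi^*,b)\in\mathcal Z$. Since $(\theta,b)\notin\mathcal E$, the point $(\xi^*,b)$ is interior to $\mathcal Z$.

*Step 3: The divergence is integrable.* The kinematics in (2) preserves the Haar measure. The field $M^{-1}S(M\omega)\omega$ is divergence-free, because in principal axes its $i$th component does not depend on $\omega_i$. Thus
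$$\operatorname{div}X=\operatorname{tr}\Big(M^{-1}\frac{\partial g}{\partial\omega_g}\Big)+\operatorname{tr}\frac{\partial f}{\partial\xi}.$$
By Step 2, $f$ and $g$ vanish at $R=I$ for all $(\xi,\omega_g)$ near $(\xi^*,b)$. So the $C^1$ function $\operatorname{div}X$ vanishes on $\{R=I\}$ near $x^*$, and
$$|\operatorname{div}X|\le C_0\|R-I\| \tag{7}$$
holds in a neighborhood of $x^*$, for some constant $C_0$.

Let $\mathcal N$ be the set of states whose $X$-orbit is forward complete, has $(\omega,\xi)$ bounded, and satisfies $R(t)\to I$ and $\int_0^\infty|\operatorname{div}X|\,dt<\infty$. By (7) and the settling property, $x_j(T_j)\in\mathcal N$ for some $j$.

*Step 4: The set $\mathcal N$ is null.* Let $\mathcal N_m\subset\mathcal N$ be the Borel set of states for which $\|\omega\|+\|\xi\|\le m$ along the orbit and $\int_0^\infty|\operatorname{div}X|\,dt\le m$. By Liouville's formula, the Jacobian of the flow is at least $\exp(-m)$ on $\mathcal N_m$ at all times. Hence, for all $t,\epsilon>0$,
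$$\exp(-m)\operatorname{vol}\{x\in\mathcal N_m:\|R(t)-I\|\le\epsilon\}\le\operatorname{vol}\{\|R-I\|\le\epsilon,\ \|\omega\|+\|\xi\|\le m\}.$$
As $t\to\infty$, the left side tends to $\exp(-m)\operatorname{vol}\mathcal N_m$ by dominated convergence. As $\epsilon\to0$, the right side tends to zero. Therefore $\mathcal N=\bigcup_m\mathcal N_m$ is null.

Finally, each history defines a diffeomorphism $x(0)\mapsto x(T)$ between open sets. By Step 3, every settling initial state lies in the preimage of $\mathcal N$ under one of these countably many maps. The union of these preimages is null. $\square$

**Remark 3.3 (Scope):** The test references are smooth, so the proof is unchanged if $f,g$ also depend on finitely many higher derivatives of $\omega_d$. Discontinuous, hybrid and explicitly time-varying controllers are not covered. In item (ii), the null set is taken in the full state space, which includes $\xi(0)$.

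## IV. Attitude Control Design

This section gives a memoryless controller for a known inertia, then an adaptive controller of order $N^*$, and lastly a controller of order eight without prior bounds.

### A. Error Variables

Let $e=[e_0,e_v^T]^T$ be a unit quaternion of $E$, so that $E=I+2e_0S(e_v)+2S^2(e_v)$. Define
$$w:=E^T\omega_d,\qquad \omega_e:=\omega-w,\qquad y:=\omega_g-w=\omega_e+b,$$
$$\rho:=\|e_v\|,\qquad z:=2e_0e_v,\qquad p:=e_v/e_0,$$
$$J:=\tfrac12\big((\operatorname{tr}E)I-E^T\big),\qquad K:=\tfrac12\big(I+S(p)+pp^T\big).$$
The Rodrigues vector $p\in\mathbb R^3$ is a global coordinate on the complement of the half turns, and $K$ is invertible. All these quantities except $\omega_e$ are available for feedback, because
$$\rho^2=\tfrac14(3-\operatorname{tr}E),\qquad S(z)=\tfrac12(E-E^T),\qquad p=\frac{z}{2(1-\rho^2)}.$$

The next lemma is proved in Appendix A.

**Lemma 4.1 (Properties of the error variables):**

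1. $\dot w=E^T\dot\omega_d+S(w)\omega_e$, $\ \|E-I\|=2\rho$, and $\rho^2=\|p\|^2/(1+\|p\|^2)$.
2. $\dot z=J\omega_e$, $\ \|J\|\le1$, and $\|J-I\|\le2\rho$.
3. $\dot p=K\omega_e$.
4. Let $\Lambda\in\mathbb R^{3\times3}$ be constant, with Frobenius norm $\ell$. Then $\alpha:=K^{-1}\Lambda p$ extends smoothly to $SO(3)$ and satisfies $\|\alpha\|\le2\ell\rho$. Moreover, $\dot\alpha=A(E)\omega_e$ with $\|A-\Lambda\|\le4\ell\rho$.

### B. Memoryless Controller for a Known Inertia

The gyro is used here through a gain for which the bias generates a conservative torque. Put
$$B:=\rho^2K+\frac{pp^T}{1+\|p\|^2}.$$
Lemma 4.1 and $p^TK=\frac12(1+\|p\|^2)p^T$ give $\frac{d}{dt}(\rho^2p)=B\omega_e$. Also, $u^TBu\ge\frac12\rho^2\|u\|^2$ for all $u$. The control law adds two feedback terms to a standard feedforward torque (cf. [18]):
$$\tau=ME^T\dot\omega_d+S(w)Mw-\kappa(1+\|p\|^2)p-B^Ty. \tag{8}$$

**Theorem 4.2 (Tracking without bias estimation):** Let A1 and A3 hold, let $M$ be known, and let $\|b\|\le\bar b<\kappa$. Under (8), every solution for which $E(0)$ is not a half turn has $p$ and $\omega$ bounded, and satisfies $E\to I$ and $\omega-\omega_d\to0$.

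*Proof:* Let $U(p):=\kappa\|p\|^2+\rho^2b^Tp$. Since $\rho^2\le\|p\|/2$,
$$U\ge\tfrac\kappa2\|p\|^2,\qquad p^T\nabla U=2\kappa\|p\|^2+\rho^2(3-2\rho^2)b^Tp\ge\tfrac\kappa2\|p\|^2.$$
The closed loop is
$$\dot p=K\omega_e,\qquad M\dot\omega_e=\big(S(M\omega)-S(w)M-MS(w)\big)\omega_e-K^T\nabla U-B^T\omega_e, \tag{9}$$
and the matrix in parentheses is skew-symmetric. Hence
$$\tfrac{d}{dt}\big(\tfrac12\omega_e^TM\omega_e+U\big)\le-\tfrac12\rho^2\|\omega_e\|^2.$$
Thus $(p,\omega_e)$ is bounded, and $\rho^2\|\omega_e\|^2\to0$ by Barbalat's lemma [19].

Take any sequence $t_m\to\infty$. The functions $(p,\omega_e,\omega_d)(t_m+\cdot)$ are bounded and uniformly Lipschitz. A subsequence converges locally uniformly to a solution of (9) with $\rho\,\omega_e\equiv0$. On an interval where $p\ne0$, this solution would have $\omega_e\equiv0$ and therefore $\nabla U=0$, which is impossible. So $p\equiv0$, and then $\omega_e\equiv0$. It follows that $(p,\omega_e)\to0$, which implies the claim. $\square$

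Theorem 3.2(ii) with $d_\theta=0$ applies to (8). For a known inertia, the single state charged to the bias in (1) is therefore needed only for settling.

### C. Adaptive Attitude Tracking Controller of Minimal Order

At first order, the damping gain will act only along one unit vector $c$, so only $c^Tb$ has to be estimated. The composite error will be $\sigma=\omega_e+\alpha$, as usual, but with a strongly nonsymmetric $\Lambda$. This matrix has positive eigenvalues, although its quadratic form is negative on the plane orthogonal to $c$. The term $M\dot\alpha$, left uncompensated, then supplies the missing dissipation.

**Lemma 4.3 (Strict dissipation from one gyro axis):** Let $\mu>0$ and let $O$ be an orthogonal matrix with first column $c$. Put $\varepsilon:=\underline m/(2\overline m)$, $\lambda:=4\mu/\underline m$, and
$$\Lambda:=\lambda\,O\begin{bmatrix}5&\varepsilon&0\\-12/\varepsilon&-1&\varepsilon\\8/\varepsilon^2&0&-1\end{bmatrix}O^T,\qquad q:=\lambda\,O\begin{bmatrix}6\\-12/\varepsilon\\8/\varepsilon^2\end{bmatrix},\qquad \kappa_1:=\frac{\overline m^2\|q\|^2}{4\mu}.$$
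Then $-\Lambda$ is Hurwitz, and every symmetric $M$ with $\underline mI\le M\le\overline mI$ satisfies
$$u^T(\kappa_1cc^T-M\Lambda)u\ge\mu\|u\|^2,\qquad\forall u\in\mathbb R^3. \tag{10}$$

*Proof:* The displayed $3\times3$ array has trace $3$, determinant $1$, and principal $2\times2$ minors $7,-5,1$. So the characteristic polynomial of $\Lambda$ is $(s-\lambda)^3$.

Next, $\Lambda=-\lambda I+\lambda\varepsilon\Delta+qc^T$, where $\Delta$ is orthogonally similar to the upper shift matrix and has norm one. Since $\lambda(\underline m-\varepsilon\overline m)=2\mu$,
$$-u^TM\Lambda u\ge2\mu\|u\|^2-\overline m\|q\|\,\|u\|\,|c^Tu|\ge\mu\|u\|^2-\kappa_1(c^Tu)^2.\qquad\square$$

If $d_b=3$, choose $c$ arbitrarily. If $d_b\le2$, choose $c$ orthogonal to the directions of $\mathcal A_b$, so that $c^Tb$ is known. In both cases the vector
$$\Theta:=[\theta^T,\ \kappa_1c^Tb]^T\in\mathbb R^7$$
lies in the known affine subspace $\mathcal A_\theta\times\kappa_1c^T\mathcal A_b$, of dimension $N^*$. Write this subspace as $\Theta_0+\operatorname{range}Q$, where $Q\in\mathbb R^{7\times N^*}$ has orthonormal columns. In the fully unknown case, take $\Theta_0=0$ and $Q=I_7$.

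Let $P=P^T>0$ solve $P\Lambda+\Lambda^TP=I$, and let $\alpha$ be as in Lemma 4.1. Define the $3\times7$ matrices
$$\Pi:=[F(\omega_d),\ 0],\qquad H:=[S(\omega_d)F(\omega_d),\ c],\qquad \Phi:=\dot\Pi+J^TH.$$
The proposed controller, with state $\xi\in\mathbb R^{N^*}$, is
$$\tau=\Phi\hat\Theta-(\kappa_1cc^T+\kappa_2\rho^2I)\,y-2\kappa_3K^TPp, \tag{11}$$
$$\hat\Theta=\Theta_0+Q\xi+\gamma QQ^T(\Pi^Ty-H^Tz), \tag{12}$$
$$\dot\xi=\gamma Q^T(\dot H^Tz-\dot\Pi^Ty-\Phi^T\alpha). \tag{13}$$
The matrices $\dot\Pi$ and $\dot H$ depend only on $(\omega_d,\dot\omega_d)$, so this controller has the form (3).

**Theorem 4.4 (Adaptive controller of order $N^*$):** Let A1–A3 hold. Take $\Lambda$ and $\kappa_1$ from Lemma 4.3, and choose
$$\kappa_2\ge\frac{36\,\overline m^2\ell^2}{\mu},\qquad 0<\gamma\le\frac{\mu}{8\bar w(1+\bar a+\bar w^2)},\qquad \kappa_3\ge\frac{2C^2}{\mu}, \tag{14}$$
where
$$C:=2\ell\big(\kappa_1+\kappa_2+7\overline m\ell+3\overline m\bar w+\mu/4\big)+2\overline m\bar a+6\overline m\bar w^2+(2\kappa_1+\kappa_2)\bar b.$$
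Then, for every $(\theta,b)\in\mathcal P$, every reference satisfying A3, and every initial state for which $E(0)$ is not a half turn, the closed loop (2), (11)–(13) has the following properties.

(i) The signals $p,\omega,\xi,\tau$ are bounded, $E\to I$, and $\omega-\omega_d\to0$.

(ii) If $\omega_d$ vanishes from some time on, then $E-I$ and $\omega$ converge to zero exponentially.

*Proof:* The proof first derives the error dynamics, then bounds the perturbations, and ends with the Lyapunov analysis.

*Error dynamics.* Let $\sigma:=\omega_e+\alpha$. For the analysis only, define the shifted parameter error
$$\tilde\Theta:=\hat\Theta-\Theta-\gamma QQ^T\Pi^T\omega_e=\Theta_0-\Theta+Q\xi+\gamma QQ^T(\Pi^Tb-H^Tz), \tag{15}$$
which lies in $\operatorname{range}Q$. Using (13), $y-b=\omega_e$ and $\dot z=J\omega_e$ gives
$$\dot{\tilde\Theta}=-\gamma QQ^T\big(\dot\Pi^T\omega_e+H^TJ\omega_e+\Phi^T\alpha\big)=-\gamma QQ^T\Phi^T\sigma. \tag{16}$$
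The update law is thus driven exactly by $\sigma$, although $\sigma$ is not measured. By Lemma 4.1,
$$\dot p=-\Lambda p+K\sigma. \tag{17}$$

Next, note that
$$\Phi\Theta=M\dot\omega_d+J^T\big(S(\omega_d)M\omega_d+\kappa_1cc^Tb\big),$$
$$S(M\omega)\omega=S(M\omega)\sigma-S(w-\alpha)M(\omega_e+w).$$
Substituting these identities, (11) and (15) into $M\dot\sigma=M\dot\omega-M\dot w+MA\omega_e$ yields
$$M\dot\sigma=S(M\omega)\sigma+\Phi\tilde\Theta-2\kappa_3K^TPp-D\omega_e+\delta, \tag{18}$$
where
$$D:=\kappa_1cc^T+\kappa_2\rho^2I-MA+S(w)M+MS(w)-S(\alpha)M-\gamma\Phi QQ^T\Pi^T,$$
$$\begin{aligned}\delta:={}&M(I-E^T)\dot\omega_d+\big[J^TS(\omega_d)M\omega_d-S(w)Mw\big]\\&+S(\alpha)Mw+\kappa_1(J^T-I)cc^Tb-\kappa_2\rho^2b.\end{aligned}$$

*Bounds.* Since $\|\Pi\|\le\sqrt2\,\bar w$ and $\|\Phi\|\le\sqrt2\,(1+\bar a+\bar w^2)$, the last term of $D$ has norm at most $\mu/4$. The matrix $S(w)M+MS(w)$ is skew-symmetric. Hence (10), Lemma 4.1 and (14) give
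$$u^TDu\ge\big(\mu+\kappa_2\rho^2-6\overline m\ell\rho-\tfrac\mu4\big)\|u\|^2\ge\tfrac\mu2\|u\|^2.$$
Furthermore,
$$\|D\|\le\kappa_1+\kappa_2+7\overline m\ell+2\overline m\bar w+\mu/4.$$
The five terms of $\delta$ are bounded in norm by $\rho$ times $2\overline m\bar a$, $6\overline m\bar w^2$, $2\ell\overline m\bar w$, $2\kappa_1\bar b$ and $\kappa_2\bar b$, respectively. Therefore
$$\|D\alpha+\delta\|\le C\rho\le C\|p\|.$$

*Proof of item (i).* Consider
$$V:=\tfrac12\sigma^TM\sigma+\kappa_3\,p^TPp+\tfrac1{2\gamma}\|\tilde\Theta\|^2. \tag{19}$$
Since $QQ^T\tilde\Theta=\tilde\Theta$ and $\omega_e=\sigma-\alpha$, equations (16)–(18) give the identity
$$\dot V=-\sigma^TD\sigma+\sigma^T(D\alpha+\delta)-\kappa_3\|p\|^2. \tag{20}$$
The preceding bounds, Young's inequality and (14) then give
$$\dot V\le-\tfrac\mu4\|\sigma\|^2-\tfrac{\kappa_3}2\|p\|^2. \tag{21}$$
Thus $p,\sigma,\tilde\Theta$ are bounded, and so are $\omega,\xi,\tau$. In particular, $E$ stays away from the half turns and the solution is complete. The signals $p,\sigma$ are square integrable and have bounded derivatives, so they tend to zero. Then $\omega_e=\sigma-\alpha\to0$ and $\omega-\omega_d=\omega_e+(E^T-I)\omega_d\to0$.

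*Proof of item (ii).* Once $\omega_d\equiv0$, one has $\Pi=0$ and $\Phi\tilde\Theta=J^Tc\,\eta$, where $\eta$ is the last entry of $\tilde\Theta$. If $d_b\le2$, then $\eta\equiv0$ and this variable is omitted below. If $d_b=3$, then $\dot\eta=-\gamma c^TJ\sigma$.

In either case, $(p,\sigma,\eta)$ obeys a smooth autonomous system with an equilibrium at the origin. Along it, the derivative of
$$\tfrac12\sigma^TM\sigma+\kappa_3p^TPp+\tfrac1{2\gamma}\eta^2$$
satisfies the bound (21). Comparing second-order terms at the origin shows that the same bound holds along the linearization. In both systems, $p\equiv\sigma\equiv0$ forces $\eta=0$ by (18). By LaSalle's theorem [19], both are globally asymptotically stable. The linearization is therefore Hurwitz, and every solution converges exponentially. $\square$

Theorems 3.2 and 4.4 together give the main result.

**Corollary 4.5 (Minimal order):** Under A1–A3, the least order of a controller (3) that has a non-null set of settling initial states for every $(\theta,b)\in\mathcal P$ is $N^*=d_\theta+\lfloor d_b/3\rfloor$. The least order is the same if exponential settling is required from every initial state whose attitude error is not a half turn. When all inertia entries and all bias components are unknown, it equals seven.

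**Remark 4.6 (Comparison with reported controllers):** The controller (11)–(13) uses the same measurements and reference signals as [6], with seven states instead of $9+3n$. It has no vector filters and stores only one bias component. The whole bias is nevertheless recovered, since $y\to b$. For $d_b=0$, Theorem 3.2(i) shows that the order six of the compensator in [2] cannot be reduced within the class (3). Unlike [6], the design uses a lower bound on $M$, and its torque is singular at half-turn errors. The first restriction is removed in Section IV-D.

**Remark 4.7 (Tuning and a version without singularity):** The gains are computed in the order $\mu$, $(\Lambda,\kappa_1,P)$, $\kappa_2$, $\gamma$, $\kappa_3$. The conditions are conservative and can produce very large gains. Only the last term of (11) is singular. For any compact set of initial states whose attitude errors avoid the half turns, (21) bounds $p$ uniformly over $\mathcal P$ and over the references. Cutting that term off smoothly beyond this bound leaves these solutions unchanged, and gives a controller of order $N^*$ that is smooth for all attitudes.

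### D. Adaptive Controller Without Prior Bounds

One additional state $\nu\in\mathbb R$ replaces the knowledge in A2 and A3. Take $Q=I_7$, $\Theta_0=0$, $\mu=1$ and a fixed $O$. For each $\nu$, compute the gains with equalities in (14) from the trial bounds
$$\overline m=1/\underline m=\bar b=\bar w=\bar a=1+\exp(\nu).$$
All gains are smooth functions of $\nu$. Call $\nu$ *valid* if the actual plant and reference satisfy these bounds. If $\omega_d$ and $\dot\omega_d$ are bounded, then all $\nu$ above some $\nu_*$ are valid.

Regard (19) as a function of $(t,p,y,\xi,\nu)$. It is a positive definite quadratic form in $(p,\sigma,\tilde\Theta)$ with coefficients smooth in $\nu$. The differences
$$\sigma-y=\alpha-b,\qquad \tilde\Theta-\xi=\gamma(\Pi^Tb-H^Tz)-\Theta$$
and their $\nu$-derivatives are bounded uniformly in $(t,p,y,\xi)$ and locally uniformly in $\nu$. Hence the measured quantity $\zeta:=1+\|p\|^2+\|y\|^2+\|\xi\|^2$ satisfies
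$$\zeta/L\le1+V\le L\zeta,\qquad |\partial V/\partial\nu|\le L(1+V). \tag{22}$$
The constant $L$ depends only on $\nu$ and on bounds for $M$, $M^{-1}$, $b$ and $\omega_d$, and it is locally bounded in these data. So a smooth function $L(\nu)>0$ can be fixed at the design stage such that (22) holds whenever $\nu$ is valid.

Put $G(\nu):=\exp\int_0^\nu L(s)\,ds$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The additional state obeys
$$\dot\nu=\frac{\kappa_3(\nu)}{2G(\nu)}\|p\|^2+\psi\big(\zeta-\nu L(\nu)G(\nu)\big). \tag{23}$$

**Theorem 4.8 (Eight states without prior bounds):** Under A1, apply the controller (11)–(13), (23), of order eight. For every $M=M^T>0$, every $b\in\mathbb R^3$, every reference with bounded $\omega_d,\dot\omega_d$, and every initial state for which $E(0)$ is not a half turn, all closed-loop signals are bounded, $E\to I$, and $\omega-\omega_d\to0$.

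*Proof:* Work on the maximal interval of existence. The state $\nu$ is nondecreasing, and $\dot V$ equals the right side of (20) plus $\dot\nu\,\partial V/\partial\nu$.

First, $\nu$ is bounded. This is clear if it never exceeds $\nu_*$. Otherwise $\nu$ is valid from some time $t_1$ on. For $t\ge t_1$, (21), (22) and $G'=LG$ show that $W:=(1+V)/G(\nu)$ satisfies
$$\dot W\le-\frac{\kappa_3}{2G}\|p\|^2.$$
So the integral of the first term of (23) after $t_1$ is at most $W(t_1)$. Also $\zeta\le LG\,W(t_1)$, so the second term vanishes once $\nu\ge W(t_1)$. Therefore
$$\nu\le\max\{\nu(t_1),W(t_1)\}+W(t_1).$$

Next, $V$ is bounded. The state $\nu$ stays in a compact interval. Whether or not its values are valid, (22) holds there with some plant-dependent constant $L'$. After enlarging $L'$, the right side of (20) is at most $L'(1+V)$. By (22) and (23), there is a level $V_0$ such that $V\ge V_0$ implies $\dot\nu\ge1$. Consequently,
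$$V\ge V_0\quad\Longrightarrow\quad\tfrac{d}{dt}\ln(1+V)\le2L'\dot\nu.$$
Since $\nu$ is bounded and nondecreasing, $V$ is bounded. The solution is thus complete and all signals are bounded.

Finally, (23) shows that $p$ is square integrable. Both $\dot p$ and $\ddot p$ are bounded, so Barbalat's lemma gives $p\to0$ and then $\dot p=K\omega_e\to0$. Hence $E\to I$ and $\omega-\omega_d\to0$. $\square$

## V. Conclusion

For $C^2$ time-invariant controllers and known bounds, attitude tracking with exponential settling from vector and biased gyro measurements requires exactly $d_\theta+\lfloor d_b/3\rfloor$ states. With nine unknown parameters this number is seven: six states store the inertia, and one corrects a single gyro axis. Without the settling requirement, no state is needed for a known inertia, and eight states suffice without prior bounds. All three designs converge from every initial attitude error other than a half turn.

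Two questions are left open. For asymptotic tracking alone with all nine parameters unknown, the minimal order is six or seven when bounds are known, and it lies between six and eight when they are not. The results are analytical, and no claim is made about performance under measurement noise or torque limits.

## Appendix A: Proof of Lemma 4.1

Differentiating $E=R_d^TR$ gives $\dot E=ES(\omega_e)$, and hence
$$\dot e_0=-\tfrac12e_v^T\omega_e,\qquad \dot e_v=\tfrac12\big(e_0I+S(e_v)\big)\omega_e.$$
Note also that $\|e_0I\pm S(e_v)\|\le1$.

1) From $\dot E^T=-S(\omega_e)E^T$ it follows that $\dot w=E^T\dot\omega_d-S(\omega_e)w$, which is the stated formula. If $E$ has rotation angle $\phi\in[0,\pi]$, then $\rho=\sin(\phi/2)$, $\|p\|=\tan(\phi/2)$ and $\|E-I\|=2\sin(\phi/2)$.

2) Both the definition of $J$ and the differentiation of $z=2e_0e_v$ lead to the matrix $e_0^2I+e_0S(e_v)-e_ve_v^T$. It is normal, with eigenvalues $1-2\rho^2$ and $e_0^2\pm\mathrm i\,e_0\rho$. These have modulus at most one, and their distances from $1$ are $2\rho^2$ and $\rho$.

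3) Directly, $\dot p=(e_0\dot e_v-\dot e_0e_v)/e_0^2=\frac12(I+S(p)+pp^T)\omega_e$.

4) Since $(I+S(p)+pp^T)(I-S(p))=(1+\|p\|^2)I=I/e_0^2$, one has $K^{-1}=2e_0^2(I-S(p))$. Therefore
$$\alpha=2\big(e_0I-S(e_v)\big)\Lambda e_v=\Lambda z-2S(e_v)\Lambda e_v.$$
This expression is quadratic in $e$, so it defines a smooth function on $SO(3)$, and $\|\alpha\|\le2\ell\rho$. Its derivative satisfies
$$\dot\alpha-\Lambda\omega_e=\Lambda(J-I)\omega_e-2S(\dot e_v)\Lambda e_v-2S(e_v)\Lambda\dot e_v.$$
The right side is linear in $\omega_e$. Since $\|\dot e_v\|\le\|\omega_e\|/2$, its norm is at most $4\ell\rho\|\omega_e\|$. $\square$
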